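# A Sharp Converse to the Information-Pie Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals about a state are *private private* if they are mutually independent. He, Sandomirskiy and Tamuz showed that such signals share an "information pie": their mutual informations with the state add up to at most its entropy. We prove a converse, for any number of agents and any prior on $m$ states. Belief distributions that respect this bound for every yes/no question about the state are induced by private private signals, once beliefs are shrunk toward the prior by a factor of order $\sqrt{\log m/\log\log m}$. If no signal multiplies the probability of a state by more than $K$, a factor of order $\log K/\log\log K$ suffices, however many states there are. Both rates are optimal. We deduce an approximate Border theorem for arbitrary social choice problems, and a reduction of information design under privacy to single-receiver persuasion.

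## 1. Introduction

A party that informs many agents may have to keep each of them ignorant of what the others were told. He, Sandomirskiy and Tamuz (2021), henceforth HST, model this by requiring the agents' signals to be mutually independent. The basic question is which combinations of signal qualities this constraint allows. HST answer it for two signals and two states. Beyond that case, the known descriptions range over a continuum of sets or partitions, and deciding feasibility exactly is #P-hard already for two states (Gopalan, Nisan and Roughgarden, 2018).

Consider a consultancy that knows which of many technologies will prevail and sells reports to competing firms. Each firm orders a report of a given quality, and the reports must be independent. Which orders can be filled together?

One test follows from HST. Pick a yes/no question about the technology, and add up the information that the reports carry about the answer. The total cannot exceed the entropy of the answer. We call these conditions the *pie inequalities*. They evaluate each report separately, and their number does not depend on the number of firms. We show that they come close to characterizing feasibility, and we determine how close.

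**Main Results.** To *dilute* a signal is to keep it with probability $c$ and otherwise secretly replace it by noise. Theorem 1 says that signals satisfying the pie inequalities can be made mutually independent after dilution, with

$$\frac1c=O\left(\min\left\{\sqrt{\frac{\log m}{\log\log m}},\ \frac{\log K}{\log\log K}\right\}\right).$$

Here $m$ is the number of states and $K$ bounds the ratio of posterior to prior. The implied constant is universal. The first bound needs no assumption on the prior, the signals or the number of agents.

Theorem 2 shows that both rates are optimal. Theorem 3 identifies the source of the loss: up to a universal constant, feasibility is equivalent to the pie inequalities together with a one-sided covering condition. The results are approximate. They do not describe the exact Blackwell-Pareto frontier, and we have not optimized the constants.

**Applications.** Feasible belief distributions correspond to feasible reduced forms of social choice rules. We therefore obtain an approximate analog of the theorem of Border (1991) for every finite outcome space, with one explicit inequality per set of outcomes.

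The pie inequalities are also linear in the belief distributions. Up to dilution, a designer facing many receivers can thus replace the privacy constraint by a price on information about each question, and then treat the receivers separately.

**More Related Literature.** Feasibility with a binary state is studied by Gutmann et al. (1991), Arieli et al. (2021), HST, and Yang and Yang (2025). Goeree and Kushnir (2023) describe general reduced forms by their support function, which is our starting point. Cai, Daskalakis and Weinberg (2012) give algorithms that approximate reduced forms additively. Our approximation is multiplicative and in closed form.

The proofs draw on the theory of suprema of random processes. Van Handel (2025) showed that subgaussian vectors are dominated in the convex order by multiples of Gaussian vectors. The preprint *Weak domination and convex order for Rademacher series* (2026) treats Rademacher and log-concave reference laws. Theorem 1 is a comparison of this kind for arbitrary product measures, where by Theorem 2 no universal constant is possible.

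Our Lemma 3 is a version, with a prescribed law of the index, of the decomposition theorems of Bednorz and Latała (2014) and Bednorz and Martynek (2022). The Cauchy noise, the interpolation and the leave-one-out estimator in Lemma 2 come from Liu and Zadik (2026), who treat random signs. The covering problem is related to Park and Pham (2024) and Mossel et al. (2025). The new contributions are the characterization by yes/no questions and the sharp treatment of large likelihood ratios. We prove the needed decomposition in full.

## 2. Model

The state $\omega$ takes values in a set $\Omega$ with $m\ge2$ elements and has a full-support prior $p$. A signal $s_i$ induces a posterior $p(s_i)\in\Delta(\Omega)$. A structure $(\omega,s_1,\dots,s_n)$ is *private private* if $s_1,\dots,s_n$ are mutually independent.

A *profile* $\mu=(\mu_1,\dots,\mu_n)$ consists of distributions on $\Delta(\Omega)$ with mean $p$. It is *feasible* if some private private structure has $p(s_i)\sim\mu_i$ for all $i$. It is *$K$-bounded* if $q(k)\le Kp(k)$ for all states $k$, all $i$, and $\mu_i$-almost every belief $q$. Every profile is $K$-bounded for $K=1/\min_kp(k)$.

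Logarithms are natural, and $H$ is the binary entropy function. For $B\subseteq\Omega$, the mutual information between signal $i$ and the event $\{\omega\in B\}$ is

$$I_B(\mu_i)=H(p(B))-\int H(q(B))\,d\mu_i(q).$$

**Definition 1.** A profile satisfies the *pie inequalities* if

$$\sum_{i=1}^n I_B(\mu_i)\le H(p(B))\qquad\text{for every }B\subseteq\Omega. \tag{1}$$

Every feasible profile satisfies (1). This is Proposition 4 of HST applied to the indicator of $B$. It holds because mutual information is superadditive across independent signals.

**Definition 2.** For $c\in(0,1]$, the *dilution* $\mu^c$ is the profile obtained by replacing each belief $q$ by $cq+(1-c)p$.

These are the beliefs of an agent who sees her signal with probability $c$ and otherwise sees an independent draw from its marginal distribution, without knowing which occurred.

## 3. Feasibility and the Information Pie

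The pie inequalities are not exactly sufficient, even when they are very slack. Suppose that one signal occasionally proves $\omega=0$ and another occasionally proves $\omega=1$. They may carry almost no information. Yet they cannot be independent, since both proofs would then sometimes arrive together. Dilution removes such conflicts.

Let $\Lambda(z)=\log z/\log\log z$ for $z\ge e^8$, and let $\Lambda(z)=\Lambda(e^8)$ for smaller $z$.

**Theorem 1.** *There is a universal constant $c_0\in(0,1]$ with the following property. If a $K$-bounded profile $\mu$ on $m$ states satisfies the pie inequalities, then $\mu^c$ is feasible whenever*

$$c\le\frac{c_0}{\min\{\sqrt{\Lambda(m)},\ \Lambda(K)\}}.$$

For a binary state, (1) is a single inequality. That inequality therefore characterizes feasibility up to a universal dilution, for all priors and all numbers of agents.

When each signal is weak, the theorem yields exact feasibility with no dependence on $m$.

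**Corollary 1.** *There is a universal $\alpha>0$ such that $\mu$ is feasible whenever all its beliefs satisfy $|q(k)-p(k)|\le\alpha p(k)$ for every $k$, and $\sum_iI_B(\mu_i)\le\alpha H(p(B))$ for every $B$.*

To see that the rates in Theorem 1 cannot be improved, give each *pair* of agents an independent uniform label in $\{1,\dots,n^2\}$. The state is the list of all labels, and each agent wants to know the labels of her own pairs. Each label interests only two agents, so (1) holds up to a factor of two. But independent signals rarely agree on any label, so on average only a bounded number of agents can be told the truth.

**Theorem 2.** *For every $n\ge3$ there is a profile $\mu$ for $n$ agents, with a uniform prior on $m=n^{n(n-1)}$ states, that is $K$-bounded for $K=n^{2(n-1)}$ and satisfies the pie inequalities, while $\mu^c$ is infeasible for all $c\ge3/n$.*

Here both $\sqrt{\Lambda(m)}$ and $\Lambda(K)$ are of order $n$. The example extends to any larger number of states by splitting one state into indistinguishable copies. The worst-case gap between the pie inequalities and feasibility on $m$ states is therefore $\Theta(\sqrt{\log m/\log\log m})$.

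## 4. Feasibility and Covering

In the example, the difficulty is to make an agent's signal true with reasonable probability, regardless of what happens when it is false. This is the only obstruction that the pie inequalities miss.

**Definition 3.** A profile is *$\gamma$-coverable* if there is a private private structure whose signals $s_i\in\Delta(\Omega)$ have distributions $\mu_i$ and satisfy $p(s_i)\ge\gamma s_i$ coordinatewise.

If $\mu^c$ is feasible, then $\mu$ is $c$-coverable: give the belief $cq+(1-c)p$ the label $q$.

**Theorem 3.** *There is a universal $c_1\in(0,1]$ such that, if $\mu$ satisfies the pie inequalities and is $\gamma$-coverable, then $\mu^c$ is feasible for all $c\le c_1\gamma$.*

The proof is by duality. Assign each agent a score that depends on her signal and on the state. We must show that independent signals can earn a fixed fraction of the expected score promised by $\mu$. We split the scores into two parts. The first is a sum of successive corrections, each of which can be computed from limited information about the state. The pie inequalities control this part. The second part has small total absolute size, and covering controls it.

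To deduce Theorem 1 we show that the pie inequalities imply covering. We generate signals one after another and tilt each toward the true state. The tilt is offset so that an observer of the earlier signals cannot detect it, much as with the informed trader's orders in Kyle (1985). This fails only where the observer can already predict the tilt, and the pie inequalities limit how often that happens. Very large likelihood ratios and very unlikely states need two further constructions.

## 5. Application to Reduced-Form Social Choice Rules

Let $\Omega$ be a set of $m$ public outcomes, and let agents have independent types $t_1,\dots,t_n$. A social choice rule maps type profiles to $\Delta(\Omega)$. Its *reduced form* for agent $i$ is the distribution of the outcome given $t_i$. Consider candidate reduced forms $X_i(t_i)\in\Delta(\Omega)$ with a common full-support mean $p$.

**Corollary 2.** *If $X_1,\dots,X_n$ are the reduced forms of some rule, then*

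$$\sum_i\Big(H(p(B))-\mathbb E\,H\big(X_i(t_i)(B)\big)\Big)\le H(p(B))\qquad\text{for every }B\subseteq\Omega.$$

*Conversely, if these inequalities hold, then some rule has reduced forms $cX_i+(1-c)p$, where $c=c_0/\sqrt{\Lambda(m)}$.*

As HST observe, types are private private signals about the outcome, which gives the first statement. For the second, apply Theorem 1 to the distributions of the $X_i(t_i)$. Then draw the outcome from the conditional law of $\omega$ given that the posteriors equal $cX_i(t_i)+(1-c)p$.

With private values and quasilinear utility, this operation preserves Bayesian incentive compatibility if transfers are multiplied by $c$. Each interim utility is then multiplied by $c$, up to a term that does not depend on the report.

## 6. Application to Information Design with Many Receivers

A designer maximizes $\sum_i\mathbb E\,U_i(p(s_i))$ over private private structures, where each $U_i$ is continuous. Call the value $\mathrm{Opt}(U)$. Suppose that she instead pays a price $\lambda_B\ge0$ per unit of information about $B$, and define

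$$W(U)=\inf_{\lambda\ge0}\Big\{\sum_B\lambda_BH(p(B))+\sum_i\max_{\mu_i}\Big[\int U_i\,d\mu_i-\sum_B\lambda_BI_B(\mu_i)\Big]\Big\}.$$

Each maximum is over distributions with mean $p$, so it is a single-receiver problem as in Kamenica and Gentzkow (2011). Put $U_i^c(q)=U_i(cq+(1-c)p)$.

**Corollary 3.** *With $c=c_0/\sqrt{\Lambda(m)}$, we have $W(U^c)\le\mathrm{Opt}(U)\le W(U)$.*

Indeed, the constraints (1) are affine and weakly continuous on the compact convex set of profiles. By the minimax theorem, $W(U)$ is the designer's value subject to (1). The upper bound follows from the necessity of (1), and the lower bound from Theorem 1.

For example, let $U_i$ be the value of a finite decision problem in which receiver $i$ is indifferent among all actions at the prior. Dilution multiplies her gain from information by exactly $c$. The prices then determine the optimal welfare gain within a factor of order $\sqrt{\Lambda(m)}$, for any number of receivers.

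# Appendix

## A. Omitted Proofs

Throughout, $C$ is a universal constant that may change from line to line. We write $\varphi(x)=x\log x-x+1\ge0$.

### A.1 Preliminary Lemmas

**Finite supports.** Cut $\Delta(\Omega)$ into finitely many small cells, and replace each belief by its conditional mean given its cell. This preserves the mean, $K$-boundedness, $\gamma$-coverability and, by concavity of $H$, the pie inequalities. As the cells shrink, the profiles and their dilutions converge weakly. The set of feasible profiles is weakly closed (HST, Lemma 4). So in proving Theorems 1 and 3 we may assume that each $\mu_i$ has a finite support $S_i$.

**Notation.** Let $S$ be the disjoint union of the $S_i$. For $g:S\to\mathbb R$, let $\mu_i(g)$ be its mean over $S_i$, and let $\langle g\rangle=\sum_i\mu_i(g)$. An *array* is a family $h=(h_k)_{k\in\Omega}$ of functions on $S$. It is *centered* if $\mu_i(h_k)=0$ for all $i$ and $k$.

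A *likelihood array* is an array $\rho\ge0$ with $\mu_i(\rho_k)=1$ and $\mathbb E\rho_\omega\equiv1$. It describes signals that have density $\rho_k$ with respect to $\mu_i$ in state $k$. The given profile has likelihood array $\rho_k(x)=x(k)/p(k)$, and the array $1+c(\rho-1)$ induces $\mu^c$.

A *coupling* is a joint law of $\omega\sim p$ and $s\sim\mu_1\times\dots\times\mu_n$. Every coupling has a likelihood array, which satisfies the pie inequalities. Define

$$\Phi(h)=\max_{\text{couplings}}\mathbb E\sum_ih_\omega(s_i),\qquad V(h)=\mathbb E\langle\rho_\omega h_\omega\rangle.$$

The functional $\Phi$ is subadditive and positively homogeneous, and it is nonnegative on centered arrays. We use three standard facts.

**(F)** *If $cV(h)\le\Phi(h)$ for all centered $h$, then $\mu^c$ is feasible.* The likelihood arrays of couplings form a compact convex set with support function $\Phi$, so this is the separation theorem. Centered arrays suffice because adding a constant to $h_k$ on $S_i$ changes the value of every likelihood array equally.

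**(D)** By linear programming duality,

$$\Phi(h)=\min_{a\in\mathbb R^\Omega:\ \mathbb Ea_\omega=0}\ \mathbb E\max_k\Big[a_k+\sum_ih_k(s_i)\Big].$$

**(R)** Let $X_1,\dots,X_n$ be independent bounded random vectors in $\mathbb R^\Omega$, and likewise $X_1',\dots,X_n'$. Suppose that

$$\mathbb E\max_k(A_k+X_{ik})\le\mathbb E\max_k(A_k+X'_{ik})$$

for each $i$ and each $A\in\mathbb R^\Omega$ with $\max_kA_k=0$. Then the same inequality holds for $\sum_iX_i$ and $\sum_iX_i'$, for every $A$. To see this, replace one summand at a time, conditioning on the others.

The first lemma says that a score can exploit the signals only to the extent that it is chosen with information about the state.

**Lemma 1.** *Let a likelihood array $\rho$ satisfy the pie inequalities. Let $T$ be a random variable jointly distributed with $\omega$. Let $g$ be a function on $S$ determined by $T$, with $|g|\le b$ for a constant $b\ge1$. Then*

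$$\mathbb E\langle(\rho_\omega-1)g\rangle\le2I(\omega;T)+Ce^b\,\mathbb E\langle g^2\rangle.$$

*Proof.* For nonempty $B$ let $\rho_B=\mathbb E[\rho_\omega\mid\omega\in B]$. The left side of (1) is at least $p(B)\langle\varphi(\rho_B)\rangle$, and $H(x)\le x(1+\log\frac1x)$. Hence

$$\langle\varphi(\rho_B)\rangle\le1+\log\frac1{p(B)}. \tag{2}$$

First let $g$ be deterministic. The variable $\xi_g=\langle(\rho_\omega-1)g\rangle$ has mean zero. Young's inequality gives $(x-1)z\le\varphi(x)+e^z-1-z$. Apply it with $x=\rho_B$, $z=\lambda g$ and $B=\{\xi_g\ge y\}$, and use (2). For any $\lambda>0$ and any $b>0$ with $|g|\le b$, we get

$$\mathbb P(\xi_g\ge y)\le\exp\big(1-\lambda y+e^{\lambda b}\langle g^2\rangle/b^2\big). \tag{3}$$

*Step 1: $\mathbb E\xi_g^2\le C\langle g^2\rangle$ for every $g$.* Normalize $\langle g^2\rangle=1$. For $y>4$ write $g=g'+g''$, where $g'=g\mathbf 1\{|g|\le y/4\}$. Apply (3) to $\pm g'$ with $b=y/4$ and $e^{\lambda b}=b^2$. This gives $\mathbb P(|\xi_{g'}|\ge y/2)\le Cy^{-4}$. Also $\mathbb E|\xi_{g''}|\le2\langle|g''|\rangle$. Therefore

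$$\mathbb P(|\xi_g|\ge y)\le Cy^{-4}+\frac4y\big\langle|g|\mathbf 1\{|g|>y/4\}\big\rangle.$$

Multiplying by $2y$ and integrating over $y>4$ proves the claim.

*Step 2: if $|g|\le b$ with $b\ge1$, and $v=e^b\langle g^2\rangle$, then $\log\mathbb Ee^{\xi_g/2}\le Cv$.* If $v\ge1$, then (3) with $\lambda=1$ gives $\mathbb P(\xi_g\ge y)\le e^{1+v-y}$. So $\mathbb Ee^{\xi_g/2}\le2e^{(1+v)/2}\le e^{2v}$.

If $0<v<1$, take $\lambda=1+b^{-1}\log(1/v)$. For $y\ge b$, (3) gives $\mathbb P(\xi_g\ge y)\le ve^{2-y}$. Hence $\mathbb E[e^{\xi_g/2};\,\xi_g\ge b]\le Cv$. For $z<b$ we have $e^{z/2}-1-z/2\le e^{b}z^2$. By Step 1 and $\mathbb E\xi_g=0$, it follows that $\mathbb Ee^{\xi_g/2}-1\le Cv$.

*Step 3.* Given $T$, let $\nu$ be the posterior law of $\omega$. The variational formula for relative entropy gives

$$\tfrac12\mathbb E_\nu\xi_g\le\mathrm{KL}(\nu\,\|\,p)+\log\mathbb E_pe^{\xi_g/2}.$$

Apply Step 2 and average over $T$. ∎

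### A.2 Proof of Theorem 3

Fix a centered array $h$. On the disjoint union of the sets $S_i\times S_i$ define

$$d_k(x,x')=h_k(x)-h_k(x').$$

Let $\langle\!\langle\cdot\rangle\!\rangle$ denote integration against $\sum_i\mu_i\times\mu_i$.

An *observation at scale $\sigma>0$* is a list of triples $(e_i,\varepsilon_i,Y_i)_{i\le n}$ with

$$Y_i=\varepsilon_id_\omega(e_i)+\sigma Z_i.$$

Here $e_i=(x_i,x_i')\sim\mu_i\times\mu_i$, the $\varepsilon_i$ are uniform signs, and the $Z_i$ are standard Cauchy variables. These are independent of each other and of $\omega$.

**Lemma 2.** *For each $\sigma$ there is an estimator $\hat d^\sigma$ of the function $d_\omega$, determined by an observation at scale $\sigma$, such that*

$$D(\sigma):=\mathbb E\Big\langle\!\Big\langle\log\Big(1+\frac{(\hat d^\sigma-d_\omega)^2}{\sigma^2}\Big)\Big\rangle\!\Big\rangle\qquad\text{satisfies}\qquad\int_0^\infty D(\sigma)\,d\sigma\le8\pi\Phi(h).$$

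*Proof.* For each fixed $e=(e_1,\dots,e_n)$, couple a state $\omega'\sim p$ with the uniform signs so as to maximize $\mathbb E\sum_i\varepsilon_id_{\omega'}(e_i)$. Let $a(e)$ be an optimal dual vector as in (D), so that $\sum_kp(k)a_k(e)=0$.

Now let $e$ be random. Each of $\omega'$ and $\varepsilon$ is independent of $e$. Put $s_i=x_i$ if $\varepsilon_i=1$, and $s_i=x_i'$ otherwise. Then $(\omega',s)$ is a coupling, and

$$2h_{\omega'}(s_i)=\varepsilon_id_{\omega'}(e_i)+h_{\omega'}(x_i)+h_{\omega'}(x_i').$$

The last two terms have mean zero, so

$$\mathbb E\max_k\Big[a_k(e)+\sum_i\varepsilon_id_k(e_i)\Big]\le2\Phi(h). \tag{4}$$

Return to the state $\omega$, which is independent of $(e,\varepsilon,Z)$. Put $\zeta_{ik}=\varepsilon_i(d_k-d_\omega)(e_i)$ and $\psi(\zeta,z)=\min(\zeta,z)-\min(0,z)$. Define

$$\Psi(\sigma)=\max_k\Big[a_k(e)+\sum_i\psi(\zeta_{ik},\sigma Z_i)\Big].$$

Each summand is continuous, piecewise linear and nondecreasing in $\sigma$. Its derivative is $Z_i$ when $0<\sigma Z_i<\zeta_{ik}$.

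Taking $k=\omega$ gives $\Psi\ge a_\omega(e)$, which has mean zero. As $\sigma\to\infty$, the summands tend to $\zeta_{ik}\mathbf 1\{Z_i>0\}$. The terms $\varepsilon_id_\omega(e_i)\mathbf 1\{Z_i>0\}$ have mean zero and do not depend on $k$. By Jensen's inequality, dropping the terms with $Z_i<0$ can only lower the left side of (4). Hence $\mathbb E\Psi(\infty)\le2\Phi(h)$, and

$$\mathbb E\int_0^\infty\Psi'(\sigma)\,d\sigma\le2\Phi(h). \tag{5}$$

Let $k_i$ be the first maximizer, in a fixed order on $\Omega$, of

$$a_k(e)+\sum_{j\ne i}\min\big(\varepsilon_jd_k(e_j),Y_j\big).$$

Up to a term independent of $k$, this is the expression defining $\Psi$ with the $i$th summand removed. So every maximizer $\hat k$ of the full expression satisfies $\psi(\zeta_{i\hat k},\sigma Z_i)\ge\psi(\zeta_{ik_i},\sigma Z_i)$. In particular, $0<\sigma Z_i<\zeta_{ik_i}$ implies $\zeta_{i\hat k}\ge\sigma Z_i$. For all but finitely many $\sigma$, it follows that

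$$\Psi'(\sigma)\ge\sum_iZ_i\mathbf 1\{0<\sigma Z_i<\zeta_{ik_i}\}.$$

The pair $(\varepsilon_i,Z_i)$ is independent of $(k_i,e,\omega)$. Averaging the $i$th term over this pair gives

$$\frac1{4\pi}\log\Big(1+\frac{(d_{k_i}-d_\omega)^2(e_i)}{\sigma^2}\Big).$$

For $y\in S_i\times S_i$, set $\hat d^\sigma(y)=d_k(y)$, where $k$ is the value of $k_i$ obtained by replacing $e_i$ with $y$. On $S_i\times S_i$ this function depends only on the triples with $j\ne i$. So $e_i$ is independent of the pair formed by this function and $\omega$, and $\hat d^\sigma(e_i)=d_{k_i}(e_i)$. The expectation of our lower bound on $\Psi'(\sigma)$ is therefore $D(\sigma)/4\pi$. Now apply (5). ∎

**Lemma 3.** *Let $h$ be centered and $M>\Phi(h)$. There are centered arrays $u$ and $r$ with $h=u+r$ such that*

$$\mathbb E\langle|r_\omega|\rangle\le CM\qquad\text{and}\qquad|\mathbb E\langle\rho'_\omega u_\omega\rangle|\le CM$$

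*for every likelihood array $\rho'$ that satisfies the pie inequalities.*

*Proof.* We have

$$\int_0^\infty D(\sigma)\,d\sigma=\int_1^2\sum_{j\in\mathbb Z}\tau2^jD(\tau2^j)\,\frac{d\tau}{\tau}.$$

By Lemma 2, the inner sum is at most $CM$ for some $\tau$. Choose consecutive terms $\sigma_j=2^{-j}\sigma_0$, $0\le j\le J$, of the sequence $(\tau2^j)$ such that

$$\sigma_0\ge\max|d|,\qquad\mathbb E\langle\!\langle d_\omega^2\rangle\!\rangle\le M\sigma_0,\qquad n\sigma_J\le M.$$

For $j\ge1$ take an observation $O_j$ at scale $\sigma_j$, independently given $\omega$. Let $\hat d_j$ be its estimator, and let $\hat d_0=0$. Put

$$\eta_j=|\hat d_j-d_\omega|/\sigma_j,\qquad D_j=\mathbb E\langle\!\langle\log(1+\eta_j^2)\rangle\!\rangle.$$

Then $\sum_j\sigma_jD_j\le CM$.

*Information.* By Poisson's integral formula for the half-plane,

$$\mathbb E\log\big((x+\sigma Z)^2+\sigma^2\big)=\log(x^2+4\sigma^2).$$

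So two Cauchy laws of scale $\sigma$ whose centers differ by $x$ have relative entropy $\log(1+x^2/4\sigma^2)$. Compare the law of $O_j$ given $\omega$ with the law obtained by using $\hat d_{j-1}$ in place of $d_\omega$. Since $2\sigma_j=\sigma_{j-1}$, this gives $I(\omega;O_j\mid O_1,\dots,O_{j-1})\le D_{j-1}$. Hence

$$\sum_{j\ge1}\sigma_jI(\omega;O_1,\dots,O_j)\le\sum_{j\ge1}\sigma_j\sum_{l<j}D_l\le CM. \tag{6}$$

*Corrections.* Let $\delta_j$ be $(\hat d_j-\hat d_{j-1})/(3\sigma_j)$, clipped to $[-1,1]$. Before clipping, its absolute value is at most $\max(\eta_j,\eta_{j-1})$. Since $\min(1,x^2)\le2\log(1+x^2)$,

$$\mathbb E\langle\!\langle\delta_j^2\rangle\!\rangle\le2(D_j+D_{j-1}). \tag{7}$$

Put $w=\sum_{j\ge1}3\sigma_j\delta_j$. We claim that, pointwise,

$$|d_\omega-w|\le\sigma_J+8\sum_j\sigma_j\mathbf 1\{\eta_j>1\}.$$

If all $\eta_j\le1$, nothing is clipped and $w=\hat d_J$. Otherwise let $j\ge1$ be the first index with $\eta_j>1$. The terms of $w$ before $j$ sum to $\hat d_{j-1}$, which is within $2\sigma_j$ of $d_\omega$. The remaining terms total at most $6\sigma_j$ in absolute value. This proves the claim, and so $\mathbb E\langle\!\langle|d_\omega-w|\rangle\!\rangle\le CM$.

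*The decomposition.* Let a bar denote averaging over the second argument $x'$, so that $\bar d_k=h_k$. Let $u_k$ be $\mathbb E[\bar w\mid\omega=k]$, centered on each $S_i$, and let $r=h-u$. Averaging does not increase the $L^1$ norm, and centering at most doubles it. Hence $\mathbb E\langle|r_\omega|\rangle\le CM$. Finally,

$$\mathbb E\langle\rho'_\omega u_\omega\rangle=\sum_{j\ge1}3\sigma_j\,\mathbb E\langle(\rho'_\omega-1)\bar\delta_j\rangle.$$

Apply Lemma 1 to $\pm\bar\delta_j$, with $b=1$ and $T=(O_1,\dots,O_j)$. By (6) and (7), the sum is at most $CM$ in absolute value. ∎

**Lemma 4.** *Suppose that $\mu$ satisfies the pie inequalities and that $V(g)\le\Gamma\Phi(g)$ for all arrays $g\ge0$, where $\Gamma\ge1$. Then $\mu^c$ is feasible for all $c\le1/(C\Gamma)$.*

*Proof.* Take $h,M,u,r$ as in Lemma 3. Every coupling satisfies the pie inequalities, so $\Phi(-u)\le CM$. Hence $\Phi(r)\le\Phi(h)+\Phi(-u)\le CM$.

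Write $r^+$ and $r^-$ for the positive and negative parts of $r$. We need a one-sided form of an inequality of Giné and Zinn (1984):

$$\Phi(r^+)\le2\Phi(r)+\mathbb E\langle|r_\omega|\rangle. \tag{8}$$

Fix $i$ and $A$ with $\max_kA_k=A_{k^*}=0$, and let $F(z)=\max_k(A_k+z_k)$. Let $x\sim\mu_i$ and $w_k=\mu_i(r_k^-)=\mu_i(|r_k|)/2$. Treating separately the states with $r_k(x)\ge0$ and those with $r_k(x)<0$, we get

$$F(r^+(x))\le F(r(x))+r^-_{k^*}(x).$$

Both $\mathbb EF(r(x))$ and $w_{k^*}$ are at most $\mathbb EF(r(x)+w)$. Also $2F(z)\le F(2z)$, because $A\le0$. So $\mathbb EF(r^+(x))\le\mathbb EF(2r(x)+2w)$. Facts (R) and (D) now give (8).

Therefore

$$V(h)\le V(u)+V(r^+)\le CM+\Gamma\Phi(r^+)\le C\Gamma M.$$

Let $M$ decrease to $\Phi(h)$ and apply (F). ∎

*Proof of Theorem 3.* A $\gamma$-coverable profile has a coupling whose likelihood array is at least $\gamma\rho$. So $\gamma V(g)\le\Phi(g)$ for all $g\ge0$, and Lemma 4 applies with $\Gamma=1/\gamma$. ∎

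### A.3 Proof of Theorem 1

Assume the pie inequalities, and fix a nonzero array $g\ge0$. By Lemma 4, it suffices to prove

$$V(g)\le C\min\{\sqrt{\Lambda(m)},\Lambda(K)\}\,\Phi(g). \tag{9}$$

**Lemma 5.** *For any $K\ge e^8$, the array $f=\rho\mathbf 1\{\rho\le K\}$ satisfies $\mathbb E\langle f_\omega g_\omega\rangle\le C\Lambda(K)\Phi(g)$.*

*Proof.* Let $\sigma_j=2^{-j}\max g$ for $0\le j\le J$, where $\sigma_J$ is below every positive value of $g$. Then $\sum_j\sigma_j\mathbf 1\{g\ge\sigma_j\}\ge g/2$.

*Step 1: each level may use fresh signals.* Let $s_{ji}\sim\mu_i$ be mutually independent over all $j$ and $i$, with any joint law with $\omega$. We claim that

$$\mathbb E\sum_{j,i}\sigma_j\mathbf 1\{g_\omega(s_{ji})\ge\sigma_j\}\le6\Phi(g). \tag{10}$$

Fix $i$ and $A$ with $\max_kA_k=0$. Put

$$G_j(x)=\max_k\big[A_k+2\sigma_j\mathbf 1\{g_k(x)\ge\sigma_j\}\big]\in[0,2\sigma_j].$$

A sum of distinct $\sigma_j$ is at most twice its largest term. So for any $x_0,\dots,x_J\in S_i$,

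$$\max_k\Big[A_k+\sum_j\sigma_j\mathbf 1\{g_k(x_j)\ge\sigma_j\}\Big]\le\sum_jG_j(x_j).$$

For a single $x$, let $j$ be the first index with $G_j(x)>0$. Then $\sum_lG_l(x)\le4\sigma_j$, and some $k$ has $g_k(x)\ge\sigma_j$ and $A_k>-2\sigma_j$. Hence

$$\sum_lG_l(x)\le\max_k[A_k+6g_k(x)].$$

This also holds if all $G_l(x)$ vanish. Take expectations in the last two displays and apply (R). For every $a$ with $\mathbb Ea_\omega=0$, the left side of (10) is then at most $\mathbb E\max_k[a_k+6\sum_ig_k(s_i)]$. Fact (D) gives (10).

*Step 2: generating the signals.* Put

$$f^j_k=f_k\mathbf 1\{g_k\ge\sigma_j\},\qquad\ell_j=\mathbb E\langle f^j_\omega\rangle,$$

and fix $\kappa\in(0,1/2]$. Generate the $s_{ji}$ in rounds $j=0,\dots,J$, going through the agents in order in each round. The *history* consists of the signals generated so far.

At step $(j,i)$, call $x\in S_i$ *blocked* if $\kappa\,\mathbb E[f^j_\omega(x)\mid\text{history}]>1/2$. Let $\tilde f_k$ equal $f^j_k$ at unblocked points and zero at blocked ones. Put

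$$w_k=\tilde f_k-\mu_i(\tilde f_k),\qquad z=\kappa\big(w_\omega-\mathbb E[w_\omega\mid\text{history}]\big).$$

Then $\mu_i(z)=0$. Since $\mu_i(\tilde f_k)\le1$, the blocking rule gives

$$\kappa\tilde f_\omega\le1+z\le1+\kappa(K+1)\le K.$$

Draw $s_{ji}$ with density $1+z$ with respect to $\mu_i$. The conditional mean of $z$ given the history is zero. So the signals are mutually independent with laws $\mu_i$, and (10) applies.

*Step 3: little is blocked.* The information revealed about $\omega$ at one step, given the history, is $\mathbb E\mu_i(\varphi(1+z))$. We have $\varphi(1+z)\le|z|\log K$ and $\mathbb E\mu_i(|z|)\le4\kappa\,\mathbb E\mu_i(f^j_\omega)$. So the history $T_j$ at the end of round $j$ satisfies

$$I(\omega;T_j)\le4\kappa\log K\sum_{l\le j}\ell_l.$$

Let $N_j\subseteq S$ be the set of points blocked in round $j$. It is determined by $T_j$, and $\mathbb E\langle\mathbf 1_{N_j}\rangle\le2\kappa\ell_j$ by Markov's inequality.

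Apply Lemma 1 to $b\mathbf 1_{N_j}$ with $b=\frac12\log\log K\ge1$. Since $be^b\le(\log K)/b=2\Lambda(K)$, we obtain

$$\beta_j:=\mathbb E\langle\rho_\omega\mathbf 1_{N_j}\rangle\le\frac2bI(\omega;T_j)+Cbe^b\kappa\ell_j\le C\kappa\Lambda(K)\sum_{l\le j}\ell_l.$$

Thus $\sum_j\sigma_j\beta_j\le C\kappa\Lambda(K)\sum_j\sigma_j\ell_j$. Choose $\kappa$ to be a small universal multiple of $1/\Lambda(K)$, so that the coefficient on the right is at most $1/2$. The left side of (10) is then at least

$$\kappa\sum_j\sigma_j(\ell_j-\beta_j)\ge\frac\kappa2\sum_j\sigma_j\ell_j\ge\frac\kappa4\,\mathbb E\langle f_\omega g_\omega\rangle.\qquad∎$$

Lemma 5, applied with $\max(K,e^8)$, proves the bound by $\Lambda(K)$ in (9). For the other bound we use partial couplings.

**(P)** Let $s\sim\mu_1\times\dots\times\mu_n$, and let $f\ge0$ be an array. Suppose that functions $R_k(s)\ge0$ satisfy

$$\mathbb ER_k(s)\le1,\qquad\sum_kp(k)R_k(s)\le1,\qquad\mathbb E[R_k(s)\mid s_i=x]\ge\gamma f_k(x).$$

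Then $\gamma\,\mathbb E\langle f_\omega g_\omega\rangle\le\Phi(g)$.

Indeed, the measure $p(k)R_k(s)\prod_i\mu_i(s_i)$ has marginals below those of a coupling. Adding the suitably normalized product of the two residual marginals completes it to a coupling, and this only increases the integral of $g$.

**Lemma 6.** *If $0\le f\le\rho$ and $\langle f_k\rangle\le\ell$ for all $k$, where $\ell>0$, then $\mathbb E\langle f_\omega g_\omega\rangle\le(4\ell+2)\Phi(g)$.*

*Proof.* The function $\bar f=\mathbb Ef_\omega$ satisfies $\bar f\le1$ and $\langle\bar f\rangle\le\ell$. Put

$$R_k(s)=\frac1{2\ell+1}\sum_if_k(s_i)\,\mathbf 1\Big\{\sum_{j\ne i}\bar f(s_j)\le2\ell\Big\}.$$

The first condition in (P) is clear. If any indicator equals one, then $\sum_j\bar f(s_j)\le2\ell+1$, which gives the second. The $i$th indicator is independent of $s_i$ and has mean at least $1/2$ by Markov's inequality. This gives the third with $\gamma=1/(4\ell+2)$. ∎

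*Proof of Theorem 1.* It remains to prove the bound by $\sqrt{\Lambda(m)}$ in (9). Let

$$L=\max(\log m,8),\qquad K_0=\exp\big(2\sqrt{L\log L}\big),\qquad L_k=\log\frac1{p(k)}.$$

Then $K_0\ge e^8$ and $\Lambda(K_0)\le4\sqrt{\Lambda(m)}$. Call a state $k$ *rare* if $L_k\ge4L$. Write $\rho=f'+f''+f'''$, where

- $f'_k=\rho_k\mathbf 1\{\rho_k\le K_0\}$;
- $f''_k=\rho_k\mathbf 1\{K_0<\rho_k\le e^{L_k/4}\}$ for rare $k$, and $f''_k=0$ otherwise;
- $f'''$ is the remainder.

Since $\varphi(x)\ge\frac12x\log x$ for $x>K_0$, inequality (2) with $B=\{k\}$ gives

$$\big\langle\rho_k\log\rho_k\cdot\mathbf 1\{\rho_k>K_0\}\big\rangle\le2(1+L_k). \tag{11}$$

*The part $f'$.* By Lemma 5, it contributes at most $C\sqrt{\Lambda(m)}\,\Phi(g)$ to $V(g)$.

*The part $f'''$.* If $k$ is not rare, (11) gives $\langle f'''_k\rangle\le2(1+4L)/\log K_0\le5\sqrt{\Lambda(m)}$. If $k$ is rare, it gives $\langle f'''_k\rangle\le8(1+L_k)/L_k\le9$. By Lemma 6, this part also contributes at most $C\sqrt{\Lambda(m)}\,\Phi(g)$.

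*The part $f''$.* Fix a rare $k$, write $f=f''_k$, and define the product density

$$\Pi_k(s)=\prod_i\Big(1+\frac{f(s_i)-\mu_i(f)}{16}\Big).$$

The $i$th factor is at least $f(s_i)/16$. It is at most $1+f(s_i)/16\le\max(1,f(s_i))\le e^{L_k/4}$.

Under the law with density $\Pi_k$, the nonnegative variable $\sum_j\log(1+f(s_j)/16)$ has mean at most

$$\Big\langle\Big(1+\frac f{16}\Big)\log\Big(1+\frac f{16}\Big)\Big\rangle\le\frac{\langle f+f\log f\rangle}{16}\le\frac9{64}(1+L_k)\le\frac{L_k}4.$$

Here we used (11) and the fact that $\log f\ge8$ wherever $f>0$. So under this law, the product of the factors other than the $i$th is at most $e^{L_k/2}$ with probability at least $1/2$.

Put $R_k=\Pi_k\mathbf 1\{\Pi_k\le e^{3L_k/4}\}$ for rare $k$, and $R_k=0$ otherwise. Then $\mathbb ER_k\le1$ and $\mathbb E[R_k\mid s_i=x]\ge f''_k(x)/32$. Also

$$\sum_kp(k)R_k\le\sum_{k\text{ rare}}e^{-L_k/4}\le me^{-L}\le1.$$

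By (P), this part contributes at most $32\Phi(g)$. Adding the three parts proves (9). ∎

### A.4 Proof of Corollary 1

Let $c=c_0/\Lambda(2)$ and $\alpha=c^2/2$. Replace each belief $q$ by $p+(q-p)/c$. Since $\alpha\le c$, this gives a $2$-bounded profile $\nu$ with $\nu^c=\mu$.

The ratio $\varphi(1+z)/z^2$ is decreasing in $z$. It equals $1$ at $z=-1$ and tends to $1/2$ at $z=0$. Hence $\varphi(1+cz)\ge\alpha\varphi(1+z)$ for all $z\ge-1$.

The quantity $I_B(\mu_i)$ is the $\mu_i$-average of

$$p(B)\,\varphi\Big(\frac{q(B)}{p(B)}\Big)+p(B^c)\,\varphi\Big(\frac{q(B^c)}{p(B^c)}\Big).$$

So $I_B(\mu_i)\ge\alpha I_B(\nu_i)$. Thus $\nu$ satisfies the pie inequalities, and $\mu$ is feasible by Theorem 1. ∎

### A.5 Proof of Theorem 2

Let $\omega$ consist of independent uniform labels in $\{1,\dots,n^2\}$, one for each unordered pair of agents. Let the *row* $\omega_i$ be the list of labels of the pairs containing $i$. Let $\nu_i$ be the belief distribution induced by observing $\omega_i$, and put $\mu=\nu^{1/2}$. The stated values of $m$ and $K$ are immediate.

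*The pie inequalities.* Let $T$ be the indicator of an event, and write $\mathsf H$ for Shannon entropy. Each label belongs to exactly two rows. So $\sum_i\mathsf H(\omega_i)=2\mathsf H(\omega)$ by independence, and $\sum_i\mathsf H(\omega_i\mid T)\ge2\mathsf H(\omega\mid T)$ by Shearer's inequality. Subtracting,

$$\sum_iI(T;\omega_i)\le2I(T;\omega)\le2\mathsf H(T).$$

By concavity of $H$, we have $I_B(\mu_i)\le I_B(\nu_i)/2$. So $\mu$ satisfies (1). The argument does not need $T$ to be a function of the labels, so it still applies if a state is split into copies.

*Infeasibility.* Suppose that a private private structure induces $\mu^c=\nu^{c/2}$. Distinct rows give distinct diluted beliefs, so each agent's belief identifies a row $y_i$. The $y_i$ are independent and uniform, and $\mathbb P(y_i=\omega_i)\ge c/2$.

Let $N$ be the number of agents with $y_i=\omega_i$. Any two such agents assign the same label to their common pair. For each pair, this agreement has probability $n^{-2}$. Therefore

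$$\frac{cn}2\le\mathbb EN\le1+\mathbb E\binom N2\le1+\frac1{n^2}\binom n2<\frac32,$$

and so $c<3/n$. ∎
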